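# Exact Worst-Case Complexity of the Projection Hestenes–Stiefel Method with Spectral Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection Hestenes–Stiefel method with spectral parameter (HSS) solves monotone equations using a line search that contains the residual norm raised to a power $1/r$, with $r\ge1$. The method converges for every $r$. In this paper, we determine what the choice of $r$ costs. Consider solvable Lipschitz continuous problems with bounded initial error, and a first trial stepsize $\kappa\le1$. The worst-case number of iterations needed to reach residual $\varepsilon$ has exact order $\varepsilon^{-2-2/r}$ for monotone equations, $\varepsilon^{-2/r}$ under an error bound, and $\varepsilon^{-1/r}$ under strong monotonicity. The upper bounds allow any closed convex constraint. The lower bounds hold when the Lipschitz constant of the class is large enough and its modulus is small enough, and they are attained without constraints in dimension at most four. The last one is attained by a single $3\times3$ linear system with condition number arbitrarily close to one. If $\kappa>1$, the exact exponent under strong monotonicity jumps from $1/r$ to $2/(2r-1)$.

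**Keywords:** nonlinear monotone equations; projection method; conjugate gradient method; line search; worst-case complexity

**MSC:** 65H10; 65K05; 90C56; 90C60

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. We are concerned with the problem

$$F(\hat x)=0,\qquad \hat x\in D. \tag{1}$$

Many matrix-free methods for (1) follow the projection technique of Solodov and Svaiter [1]. They backtrack along a direction until the trial point defines a hyperplane separating the iterate from the solutions, and then project onto that hyperplane. Awwal et al. [2] combined this technique with a spectral modification of the Hestenes–Stiefel direction of Amini et al. [3]. Their method, called HSS, accepts a trial step $s$ at the point $x$ when

$$-\langle F(x+s),s\rangle\ \ge\ \sigma\|s\|^2\,\|F(x+s)\|^{1/r},\qquad r\ge1. \tag{2}$$

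For $r=1$ this is the test used by Cheng [4] and by Li and Li [5]. Deleting the last factor gives the test of Zhang and Zhou [6], which is regarded in [2, Remark 1] as the case of large $r$. Global convergence is proved in [2] for every $r$, without a rate, and the experiments there use $r=5$.

Good rates are known when the last factor of (2) is absent. For a wide family of directions, Kimiaei et al. [7] obtained the iteration bound $O(\varepsilon^{-2})$, and $O(\log(1/\varepsilon))$ under a local error bound. Other authors keep the factor but truncate it away from zero [8,9]. Ou and Li [10] analysed several line searches in one framework and gave upper estimates of the rate. To our knowledge, no matching lower bounds are available for (2). It has therefore been unclear whether the exponent slows the method down or merely weakens the usual proof.

In this paper, we ask for the exact worst-case complexity of HSS as a function of $r$. The answer is given in Table 1, where $\kappa$ is the first trial stepsize. The range allowed in [2] is $\kappa\le1$.

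**Table 1.** Worst-case number of iterations needed to reach $\|F(x_k)\|\le\varepsilon$ on Lipschitz continuous problems. The lower bounds require a sufficiently large Lipschitz constant and a sufficiently small modulus (Corollary 1).

| Problem class | First trial stepsize | Exact order |
|---|---|---|
| monotone | $\kappa\le1$ | $\varepsilon^{-2-2/r}$ |
| monotone with an error bound | $\kappa\le1$ | $\varepsilon^{-2/r}$ |
| strongly monotone | $\kappa\le1$ | $\varepsilon^{-1/r}$ |
| strongly monotone | $\kappa>1$ | $\varepsilon^{-2/(2r-1)}$ |

Thus no finite $r$ guarantees linear convergence, even on linear systems. The first two upper bounds follow routinely from the standard projection inequality. Our contributions are the other two upper bounds and the four lower bounds. The upper bound in the third row relies on the particular direction of HSS, whose shifted secant pair is taken at the trial point.

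The paper is organized as follows. Section 2 recalls the algorithm and proves the upper bounds. Section 3 constructs problems that attain them, and Section 4 concludes.

## 2. The Algorithm and Its Complexity Analysis

**Definition 1.** *Let $L,\nu>0$ and $S=\{x\in D:F(x)=0\}$. A problem $(F,D,x_0)$, in any dimension, belongs to the class*

*(i) $\mathcal M(L)$ if $F$ is monotone and $L$-Lipschitz continuous on $\mathbb R^n$, $S\neq\emptyset$, $x_0\in D$ and $\operatorname{dist}(x_0,S)\le1$;*

*(ii) $\mathcal E(L,\nu)$ if it is in $\mathcal M(L)$ and $\|F(x)\|\ge\nu\operatorname{dist}(x,S)$ for all $x\in D$;*

*(iii) $\mathcal S(L,\nu)$ if it is in $\mathcal M(L)$ and $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$.*

We write $F_k=F(x_k)$ and $e_k=\operatorname{dist}(x_k,S)$, and denote the projection onto $D$ by $\Pi_D$.

**Algorithm 1** (HSS [2]).

**Input:** $x_0\in D$, $\kappa>0$, $a>0$, $\sigma,\rho\in(0,1)$ and $1\le r<\infty$. Set $k=0$.

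**Step 1:** If $\|F_k\|\le\varepsilon$, stop.

**Step 2:** Set $d_0=-F_0$. For $k\ge1$, set $d_k=-v_kF_k+\max\{\beta_k,0\}d_{k-1}$, where

$$v_k=\frac{\|s_{k-1}\|^2}{\langle\gamma_{k-1},s_{k-1}\rangle},\qquad \beta_k=\left(\frac1{\|d_{k-1}\|^2}-\frac{\|\gamma_{k-1}\|^2}{\langle\gamma_{k-1},d_{k-1}\rangle^2}\right)\langle F_k,d_{k-1}\rangle .$$

**Step 3:** Let $\alpha_k$ be the first of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which $s_k=\alpha_kd_k$ satisfies (2) at $x_k$. Set $w_{k+1}=x_k+s_k$ and $\gamma_k=F(w_{k+1})-F_k+as_k$.

**Step 4:** Set

$$P_k=-\langle F(w_{k+1}),s_k\rangle,\qquad \Lambda_k=\frac{P_k}{\|F(w_{k+1})\|^2},\qquad x_{k+1}=\Pi_D\big[x_k-\Lambda_kF(w_{k+1})\big].$$

Increase $k$ by one and return to Step 1.

A run also ends if $F(w_{k+1})=0$. For a class $\mathcal C$, let $N_{\mathcal C}(\varepsilon)$ be the supremum over $\mathcal C$ of the number of iterations performed. Statements about rates in $k$ refer to $\varepsilon=0$.

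**Remark 1.** *Put $u_k=-d_k/\|d_k\|$, and let $T_k$ be the squared tangent of the angle between $\gamma_{k-1}$ and $s_{k-1}$. Then Step 2 reads*

$$d_k=-v_kF_k-T_k\max\{\langle F_k,u_{k-1}\rangle,0\}\,u_{k-1}. \tag{3}$$

In this section, the positive constants $c$, $C$ and the constants in $O(\cdot)$ depend only on $L$, $\nu$ and the parameters $\kappa,a,\sigma,\rho,r$. We write $X\asymp Y$ when $cY\le X\le CY$. The first lemma collects standard estimates (compare [1] and [2, Lemmas 1–3]).

**Lemma 1.** *For a problem in $\mathcal M(L)$, any $\kappa>0$ and any $\hat x\in S$, the following hold.*

*(i) $1/(L+a)\le v_k\le1/a$, $\ T_k\le C$, $\ \langle F_k,d_k\rangle\le-c\|F_k\|^2$ and $\|d_k\|\le C\|F_k\|$.*

*(ii) $\|x_{k+1}-x_k\|^2\le\Lambda_kP_k$, and*

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-2\Lambda_k\langle F(w_{k+1}),w_{k+1}-\hat x\rangle-\Lambda_kP_k. \tag{4}$$

*In particular, $e_{k+1}\le e_k\le1$.*

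*(iii) $\|s_k\|\asymp\|F_k\|$ and $\|F(w_{k+1})\|\le C\|F_k\|$.*

**Proof of Lemma 1.** Part (i) follows from (3), since $\langle\gamma_k,s_k\rangle\ge a\|s_k\|^2$ and $\|\gamma_k\|\le(L+a)\|s_k\|$.

For (ii), use the nonexpansiveness of $\Pi_D$ and expand the square, noting that
$$\langle F(w_{k+1}),x_k-\hat x\rangle=P_k+\langle F(w_{k+1}),w_{k+1}-\hat x\rangle .$$
Both terms on the right are nonnegative.

For (iii), every trial point has residual at most $\|F_k\|+\kappa L\|d_k\|\le C\|F_k\|\le CL$. If a stepsize $\alpha$ is rejected, then
$$c\|F_k\|^2\le\langle F(x_k+\alpha d_k)-F_k,d_k\rangle-\langle F(x_k+\alpha d_k),d_k\rangle\le C\alpha\|d_k\|^2 .$$
Hence $c\le\alpha_k\le\kappa$. Finally, $\|d_k\|\asymp\|F_k\|$ by (i). □

The test (2) is weakest when the trial point is much closer to a solution than the iterate is. For $\kappa\le1$, the shift $a$ prevents this from happening twice in a row at nearly the same iterate.

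**Lemma 2.** *Let $\kappa\le1$. There is $\tau>0$ such that, for every problem in $\mathcal M(L)$, every $\hat x\in S$ and any two consecutive iterations,*

$$\max\{\|w_{k+1}-\hat x\|,\ \|w_{k+2}-\hat x\|,\ \|x_{k+1}-x_k\|\}\ge\tau\|x_k-\hat x\|.$$

**Proof of Lemma 2.** Take $\hat x=0$ and put $e=\|x_k\|$. Suppose that all three quantities are below $\tau e$, with $\tau$ small. Then both $s_k$ and $s_{k+1}$ equal $-x_k+O(\tau e)$, so both $u_k$ and $u_{k+1}$ equal $x_k/e+O(\tau)$.

By (3) and Lemma 1(i), $F_{k+1}$ is a linear combination of $u_k$ and $u_{k+1}$ with coefficients $O(e)$. Since $F_{k+1}=F_k+O(\tau e)$, we obtain
$$F_k=\lambda x_k+O(\tau e),\qquad \lambda=\langle F_k,x_k\rangle/e^2\in[0,L].$$
Also $F(w_{k+1})=O(\tau e)$, so $\gamma_k=-(\lambda+a)x_k+O(\tau e)$. This gives $v_{k+1}=1/(\lambda+a)+O(\tau)$ and $T_{k+1}=O(\tau)$. Therefore
$$(1-2\tau)e\le\|s_{k+1}\|\le\|d_{k+1}\|\le\Big(\frac L{L+a}+O(\tau)\Big)e,$$
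which is impossible for small $\tau$. □

**Theorem 1.** *Algorithm 1 satisfies the following bounds. Parts (i), (ii) and (iv) hold for every $\kappa>0$.*

*(i) On $\mathcal M(L)$, it stops after $O(\varepsilon^{-2-2/r})$ iterations.*

*(ii) On $\mathcal E(L,\nu)$, $e_k=O(k^{-r/2})$.*

*(iii) On $\mathcal S(L,\nu)$ with $\kappa\le1$, $e_k=O(k^{-r})$.*

*(iv) On $\mathcal S(L,\nu)$, $e_k=O(k^{-(r-1/2)})$.*

**Proof of Theorem 1.** Put $W_k=\|F(w_{k+1})\|$. From (2), Lemma 1(iii) and $r\ge1$, we have

$$P_k\ge c\|F_k\|^2W_k^{1/r},\qquad \Lambda_kP_k\ge c\|F_k\|^4W_k^{2/r-2}\ge c\|F_k\|^{2+2/r}. \tag{5}$$

By (4), $e_{k+1}^2\le e_k^2-c\|F_k\|^{2+2/r}$. Summation proves (i).

For the other parts it suffices to prove, with the appropriate $p$, that

$$e_{k+2}^2\le e_k^2\big(1-c\,e_k^{1/p}\big). \tag{6}$$

Indeed, (6) gives $e_{k+2}^{-1/p}\ge e_k^{-1/p}+c/(2p)$, and so $e_k=O(k^{-p})$. Under the error bound, (4) and (5) give (6) with $p=r/2$. This proves (ii).

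On $\mathcal S(L,\nu)$ we have $\langle F(w),w-\hat x\rangle\ge\nu L^{-2}\|F(w)\|^2$ and $\|F_k\|\ge\nu e_k$. Thus (4) becomes

$$e_{k+1}^2\le e_k^2-2\nu L^{-2}P_k-\Lambda_kP_k. \tag{7}$$

To show (iii), apply Lemma 2. If $\|x_{k+1}-x_k\|\ge\tau e_k$, then $\Lambda_kP_k\ge\tau^2e_k^2$. Otherwise $W_i\ge\nu\tau e_k$ for some $i\in\{k,k+1\}$, and then $P_i\ge c\,e_i^2e_k^{1/r}$ by (5). In both cases (7) yields (6) with $p=r$.

To show (iv), note that (5) and (7) give
$$e_k^2-e_{k+1}^2\ge c\big(e_k^2W_k^{1/r}+e_k^4W_k^{2/r-2}\big).$$
If $W_k\ge e_k^{2r/(2r-1)}$, the first term in parentheses is at least $e_k^{2+2/(2r-1)}$. Otherwise the second term is. Hence (6) holds with $p=r-1/2$. □

## 3. Problems Attaining the Bounds

Throughout this section the parameters $\kappa,a,\sigma,\rho,r$ are given, and the problems are built for them. We identify $\mathbb R^2$ with $\mathbb C$. Auxiliary notation is local to each subsection, and implied constants never depend on $k$ or $\varepsilon$.

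### 3.1. First Problem: A Well-Conditioned Linear System

The matrix below has a planar block on which the new residual $F(w_{k+1})$ would be exactly orthogonal to the step. A third coordinate makes $P_k$ positive, and it decays slowly enough for (2) to hold forever.

**Theorem 2.** *Let $\kappa\le1$, $p\ge r$ and $D=\mathbb R^3$. There is a normal matrix $A$ with positive definite symmetric part, and with condition number as close to one as desired, that has the following property. For $F(x)=Ax$ and every $x_0$ in a nonempty open subset of the unit ball,*

$$\|x_k\|\asymp\|F_k\|\asymp\|F(w_{k+1})\|\asymp(k+1)^{-p},$$

*with constants that may depend on $x_0$.*

**Proof of Theorem 2.** *Construction.* For a large integer $j$, put

$$\mu=\frac1{\kappa\rho^j},\qquad \omega=1-\frac{\kappa\rho\mu}{\mu+a},\qquad b^2=\frac{\omega(\mu+a)^2}{\kappa\rho\mu^3},\qquad \zeta(1-\zeta)=\Big(1+\frac1{2p}\Big)b^2,$$

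where $b>0$ and $\zeta$ is the smaller root. Let $\zeta'=\mu\zeta/(\mu+a)$. As $j\to\infty$, we have $\omega\to1-\kappa\rho>0$, while $b$, $\zeta$ and $\zeta/b$ tend to zero. Fix $j$ so large that $b\le1$ and
$$c_*:=\omega+\zeta-(1+\omega)\zeta'-\omega\zeta^2/b^2>0 .$$
On $\mathbb C\times\mathbb R$, define $A=\mu B$ with $B(z,y)=((1+ib)z,(1-\zeta)y)$. Its condition number is $\sqrt{1+b^2}/(1-\zeta)$.

Write $F_k=(z_k,y_k)$, $m_k=y_k/|z_k|$ and $f_k=F_k/\|F_k\|$. We take $m_0>0$ small. Call a trial stepsize *critical* if it equals $1/\mu$ for $k=0$, or $\kappa\rho$ for $k\ge1$. Put $\bar c=\max\{\zeta,c_*\}$ and $K=16\bar c/(b(1-\omega))$. We prove by induction that Step 3 always selects the critical stepsize, that $0<m_k\le m_0$, and that

$$\|u_{k-1}-f_k\|\le Km_k^2\qquad(k\ge1). \tag{8}$$

The constants in $O(\cdot)$ below may depend on $K$, but not on $x_0$.

*The critical trial.* Fix $k$, assume (8) if $k\ge1$, and drop the index from $z,y,m$. Write the critical step as $-H/\mu$, with $H=F_k+E$. For $k=0$ we have $E=0$.

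For $k\ge1$, let $u=u_{k-1}$. By (8), its last coordinate is $q=m+O(m^2)$. Since $F$ is linear,
$$v_k=\frac1{R+a},\qquad T_k=\frac{\|Au\|^2-R^2}{(R+a)^2},$$
where $R=\langle Au,u\rangle=\mu(1-\zeta q^2)$ and $\|Au\|^2-R^2=\mu^2(1-q^2)(b^2+\zeta^2q^2)$. Hence

$$\begin{aligned}\kappa\rho\mu v_k&=(1-\omega)(1+\zeta'm^2)+O(m^3),\\ \kappa\rho\mu T_k&=\omega\big(1+(2\zeta'-1+\zeta^2/b^2)m^2\big)+O(m^3).\end{aligned} \tag{9}$$

Now (3), (8) and $\langle f_k,u\rangle=1+O(m^4)$ give
$$\|E\|=O(m^2|z|),\qquad \langle E,F_k\rangle=\big((\zeta-c_*)m^2+O(m^3)\big)|z|^2 .$$

For every $k\ge0$, the residual at the critical trial point $w$ is

$$F(w)=F_k-BH=(-ibz,\zeta y)+O(m^2|z|). \tag{10}$$

Let $P$ be the left side of (2) at this trial, and put $\delta=\mu P/|z|^2$. If $H_3$ is the last coordinate of $H$, then $\langle BH,H\rangle=\|H\|^2-\zeta H_3^2$. So $\mu P=-\langle E,H\rangle+\zeta H_3^2$, and

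$$\delta=\zeta m^2\quad(k=0),\qquad \delta=c_*m^2+O(m^3)\quad(k\ge1). \tag{11}$$

Each earlier trial step is $-\lambda H/\mu$ with $\lambda\ge1/\rho$. It is rejected, because $\langle F_k-\lambda BH,H\rangle<0$ for small $m$. At the critical trial, the right side of (2) is $O(|z|^{2+1/r})$. Since $p\ge r$, there is a constant $C_0$ such that this trial is accepted whenever

$$|z_k|\le1\qquad\text{and}\qquad Z_k:=m_k^2/|z_k|^{1/p}\ge C_0. \tag{12}$$

*The next iterate.* Suppose that the critical trial is accepted. Then $F_{k+1}=F_k-\mu\Lambda_kBF(w)$, where $\mu\Lambda_k=\delta b^{-2}(1+O(m^2))$. By (10) and the definition of $\zeta$,

$$z_{k+1}=z\Big(1-\delta+\frac{i\delta}b+O(m^4)\Big),\qquad y_{k+1}=y\Big(1-\Big(1+\frac1{2p}\Big)\delta+O(m^3)\Big).$$

Consequently $|z_{k+1}|<|z_k|$ and $m_{k+1}=m(1-\delta/(2p)+O(m^3))$. Together with (11), this gives

$$m_{k+1}^{-2}-m_k^{-2}\asymp1,\qquad \log Z_{k+1}-\log Z_k=O(m_k^3). \tag{13}$$

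Moreover, $\|F_{k+1}-F_k\|\le2\delta|z|/b$ and $\delta\le2\bar cm^2$. Thus
$$\|f_{k+1}-f_k\|\le8\bar cm^2/b=\tfrac12(1-\omega)Km^2 .$$
By (3), (8) and (9), we also have $\|u_k-f_k\|\le(\omega+O(m^2))Km^2$; for $k=0$ the left side is zero. Adding these two bounds proves (8) at $k+1$, provided $m_0$ is small.

*Conclusion.* As long as the induction runs, (13) gives $m_k^2\asymp(m_0^{-2}+k)^{-1}$, and hence $\sum_k m_k^3=O(m_0)$. For small $m_0$ it follows that $Z_0/2\le Z_k\le2Z_0$. So (12) holds at every iteration if $|z_0|<1$ and $Z_0>2C_0$.

These conditions, together with $\|x_0\|<1$ and the smallness of $m_0>0$, describe a nonempty open set of starting points. On this set $|z_k|\asymp m_k^{2p}\asymp(k+1)^{-p}$, and (10) completes the proof. □

### 3.2. Second Problem: A Radial Field with a Rotating Core

We now place the iterate where the field is almost radial, and the trial point where it is a pure rotation. The middle term of (4) then vanishes, and $P_k$ is barely large enough to pass (2). For the monotone class we add a slow rotation in a second plane, which keeps the first component in this position for much longer.

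**Theorem 3.** *Let $\kappa\le1$. There are $L_0,\nu_0,c>0$, depending only on the parameters of Algorithm 1, with the following property. For every sufficiently small $\varepsilon$, the inequality $\min\{\|F_k\|,\|F(w_{k+1})\|\}>\varepsilon$ holds*

*(i) for all $k\le c\,\varepsilon^{-2/r}$, on some problem in $\mathcal E(L_0,\nu_0)$ with $D=\mathbb R^2$;*

*(ii) for all $k\le c\,\varepsilon^{-2-2/r}$, on some problem in $\mathcal M(L_0)$ with $D=\mathbb R^4$.*

**Proof of Theorem 3.** *Fixed constants.* Choose $t_*=\rho^{l+1/2}$, with an integer $l$ so large that $t_*\le\kappa/8$ and $t_*<\sqrt\rho\,(1-\sqrt\rho)^2$. For a large integer $j$, put $\mu=t_*/(\kappa\rho^j)$ and $\omega=1-\kappa\mu/(\mu+at_*)\in(0,1)$. Define

$$h_1(t)=\frac{\kappa\mu t}{\mu+at},\qquad h_2(t)=\frac{\kappa\mu b^2(1-t)^2}{(\mu+at)^2},$$

where $b>0$ is determined by $h_2(t_*)=\omega t_*$. Note that $h_1(t_*)=(1-\omega)t_*$.

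As $j\to\infty$, we have $1-\omega\to\kappa$ and $b/\mu\to0$. Fix $j$ so that $1-\omega\ge4t_*$, $b\le\mu t_*/2$ and $\mu\ge a$. Then $h=h_1+h_2$ satisfies $h(t_*)=t_*$ and

$$h'(t_*)=\frac{(1-\omega)\mu}{\mu+at_*}-2\omega t_*\Big(\frac1{1-t_*}+\frac a{\mu+at_*}\Big)\in(-1,1). \tag{14}$$

Also put
$$\lambda=\frac\omega{1-t_*}<1,\qquad g=\frac{\omega t_*}{1-\omega-t_*}\le\frac13 .$$
Let $Q_0=0$ in case (i), and $Q_0=(1+g)/(1-g)\in[1,2]$ in case (ii).

*The map.* Put $\ell=4\varepsilon/b$ and $\sigma'=\sigma\ell^{1/r}$. Define the small number $\theta\asymp\varepsilon^{1/r}$ by

$$b\theta(1+Q_0)=\sigma'b^{1/r}t_*\rho^{-1/2}. \tag{15}$$

We may assume $\mu\theta\le b$. Let $\varphi=\varphi_1+i\varphi_2$ be the continuous piecewise linear function on $[0,\infty)$ with the three nodes
$$\varphi(1-\tfrac34t_*)=ib,\qquad \varphi(1-\tfrac12t_*)=\mu+ib,\qquad \varphi(1-\tfrac14t_*)=\mu(1+i\theta),$$
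constant before the first node and after the last.

The map $z\mapsto\varphi(|z|)z$ is Lipschitz continuous, uniformly in $\theta$. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}\varphi_1+|z|\varphi_1'&|z|\varphi_2'/2\\ |z|\varphi_2'/2&\varphi_1\end{pmatrix}.$$
Here $\varphi_1,\varphi_1'\ge0$. Where $\varphi_2'\ne0$, we have $\varphi_1=\mu$ and $|z||\varphi_2'|\le4b/t_*\le2\mu$. So the matrix is positive semidefinite and the map is monotone. Since $|\varphi|\ge b$, the map also satisfies the error bound with modulus $b$.

In case (i), let $G(z)=\varphi(|z|)z$, with starting point $z_0=1$. In case (ii), let
$$G(z,y)=\big(\varphi(|z|)z,\ i\eta y\big),\qquad (z_0,y_0)=\Big(1,\frac1{2\ell}\Big),\qquad \eta^2=4b\mu Q_0\theta\ell^2 .$$
Note that $\eta^2=O(\theta^2)$.

The problem in the theorem is $F(x)=\ell G(x/\ell)$, with the starting point multiplied by $\ell$. It belongs to the stated class. After rescaling, its run is the run on $G$ with $\sigma$ replaced by $\sigma'$. We analyse the latter run, whose iterates are $x_k=(z_k,y_k)$. In case (i), the second component is to be omitted, with $Q_k=0$ and $U_k=1$ below.

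*Long trials in the first iteration.* The trial steps are $-(t/\mu)G(x_0)$, where $t$ runs through $t_*\rho^{-j},\dots,t_*\rho^{-1},t_*,\dots$. For $t\ge t_*/\rho$, the left side of (2) equals
$$\varphi_1t(1-t-t\theta^2)+\varphi_2t\theta+b\theta tQ_0\ \le\ b\theta t(1+Q_0),$$
with $\varphi$ evaluated at the trial point. The inequality holds because $\varphi_2\le b$, and $\varphi_1=0$ if $t\le1$.

The right side of (2) is at least $\sigma't^2(b|1-t|)^{1/r}$. By (15), acceptance would imply
$$t\min\{1,|1-t|\}\le t_*\rho^{-1/2}.$$
If $t<1-\sqrt\rho$, the left side exceeds $t\sqrt\rho\ge t_*\rho^{-1/2}$. Otherwise it is at least $(1-\sqrt\rho)^2>t_*\rho^{-1/2}$, since $t$ is an odd power of $\sqrt\rho$. So all these trials are rejected.

*One iteration.* Call the stepsize $t_*/\mu$ for $k=0$, and $\kappa$ for $k\ge1$, the *candidate*. Write the candidate step as

$$s_k=-t_k\Big((1+i\theta V_k)z_k,\ \frac{U_k}\mu\,i\eta y_k\Big),\qquad\text{and put}\qquad Q_k=\frac{\eta^2|y_k|^2}{b\mu\theta|z_k|^2}.$$

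Here $t_k,V_k\in\mathbb R$ and $U_k\in\mathbb C$. Initially $t_0=t_*$ and $V_0=U_0=1$. Suppose that

$$\big||z_k|-1\big|\le\tfrac18t_*,\quad |t_k-t_*|\le\sqrt\theta,\quad |U_k-1|\le\tfrac12,\quad \tfrac12\le V_k\le4,\quad |Q_k-Q_0|\le\tfrac12. \tag{16}$$

All estimates below are uniform under (16). We drop the index $k$ and mark the next iterate by $+$.

By (16), $z$ lies in the region where $\varphi=\mu(1+i\theta)$. The first component of $w=x+s$ lies in the region where $\varphi=ib$. Direct computation gives

$$P=b\theta t|z|^2(V+Q\operatorname{Re}U),\quad \|G(w)\|^2=b^2(1-t)^2|z|^2+O(\theta),\quad \|s\|^2=t^2|z|^2+O(\theta). \tag{17}$$

Assume that the candidate is accepted. Then $\Lambda\asymp\theta$, and
$$\frac{z_+}z=1-\Lambda b\theta tV-i\Lambda b(1-t),\qquad \frac{y_+}y=1-i\Lambda\eta-\frac{\Lambda\eta^2tU}\mu .$$
Substituting (17), we obtain

$$\frac{|z_+|^2}{|z|^2}=1+\Lambda b\theta t\,(Q\operatorname{Re}U-V)+O(\theta^3),\qquad \frac{|y_+|^2}{|y|^2}=1+O(\theta\eta^2), \tag{18}$$

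and also
$$\frac z{z_+}=1+i\theta\,\frac{t(V+Q\operatorname{Re}U)}{1-t}+O(\theta^2),\qquad \frac y{y_+}=1+O(\theta).$$

The first component of $\gamma$ is $(ib(1-t)-\mu-at)z+O(\theta)$. The second components of $\gamma$, $s$ and $G(x_+)$ are $O(\sqrt\theta)$. Therefore
$$\kappa\mu v_+=h_1(t)+O(\theta),\qquad \kappa\mu T_+=h_2(t)+O(\theta),\qquad -\frac{\langle G(x_+),s\rangle}{\|s\|^2}=\frac\mu t+O(\theta).$$
By (3), the next candidate step is
$$s_+=-\frac{h_1(t)+O(\theta)}\mu\,G(x_+)+\frac{h_2(t)+O(\theta)}t\,s,$$
with real coefficients. Comparing components gives

$$\begin{aligned}t_+&=h(t)+O(\theta),\\ t_+U_+&=h_1(t)+h_2(t)U+O(\theta),\\ t_+V_+&=h_1(t)+h_2(t)\,\frac{V+tQ\operatorname{Re}U}{1-t}+O(\theta).\end{aligned} \tag{19}$$

*Induction.* Suppose that (16) holds, and the candidate is accepted, at every index below $k$. The following estimates then hold at all indices up to $k$, with constants independent of $k$.

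By (14) and the first line of (19), $t_k=t_*+O(\theta)$. The second line becomes $U_+=1-\omega+\omega U+O(\theta)$, so $U_k=1+O(\theta)$. The third line becomes
$$V_+=1-\omega+\lambda(V+t_*Q)+O(\theta).$$
Since $\lambda\ge\omega$ and $V_0=1$, this implies $V_k\ge1-O(\theta)$. For frozen $Q$, the fixed point of this recursion is $1+g(1+Q)$. Moreover $Q_+-Q=O(\theta^2)$ by (18), and $g(1+Q_0)\le1$. Hence

$$|V_k-1-g(1+Q_k)|\le\lambda^k+O(\theta). \tag{20}$$

In case (i), $Q_k=0$, and (18) gives $\log|z_k|=O(k\theta^2)$.

In case (ii), (18) gives $Q_+=Q-\chi\theta^2(Q-V)+O(\theta^3)$, where $\chi=Q\Lambda bt/\theta\asymp1$. By (20) and the choice of $Q_0$, at each index $k'<k$ we have
$$Q_{k'}-V_{k'}=(1-g)(Q_{k'}-Q_0)+O(\lambda^{k'}+\theta).$$
Thus
$$|Q_{k'+1}-Q_0|\le(1-c\theta^2)|Q_{k'}-Q_0|+C\theta^2(\lambda^{k'}+\theta),$$
which yields $Q_k=Q_0+O(\theta)$. Since $|z_k|^2=(Q_0/Q_k)|y_k/y_0|^2$, it follows from (18) that $\log|z_k|=O(\theta+k\theta\eta^2)$.

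So, for small $\varepsilon$ and a small fixed $c_1$, (16) holds at index $k$ provided that $k\le c_1\theta^{-2}$ in case (i), or $k\le c_1\theta^{-1}\eta^{-2}$ in case (ii). Furthermore, $V_k+Q_k\operatorname{Re}U_k\ge1+Q_0-O(\theta)$ and $(1-t_*)|z_k|\le1$. By (15) and (17),
$$\frac{P}{\sigma'\|s\|^2\|G(w)\|^{1/r}}\ge\rho^{-1/2}-O(\theta)>1 .$$
The candidate at index $k$ is therefore accepted. This argument includes $k=0$, so the induction is complete.

Under (16), both $\|G(x)\|$ and $\|G(w)\|$ are at least $b/2$. The corresponding residuals of $F$ are at least $2\varepsilon$. Finally, $\theta^{-2}\asymp\varepsilon^{-2/r}$ and $\theta^{-1}\eta^{-2}\asymp\theta^{-2}\ell^{-2}\asymp\varepsilon^{-2-2/r}$. □

### 3.3. Third Problem: A First Trial Stepsize above One

When $\kappa>1$, the stepsize can cancel the damping caused by the shift $a$, and the conclusion of Lemma 2 fails.

**Theorem 4.** *Let $\kappa>1$ and $\mu_0=a/(\kappa-1)$. Let $D$ be either $\mathbb C$ or the real axis. For every sufficiently small $\varepsilon$, there is a linear problem in $\mathcal S(2\mu_0,\mu_0/2)$ on which $\|F_k\|>\varepsilon$ for all $k\le c\,\varepsilon^{-2/(2r-1)}$.*

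**Proof of Theorem 4.** For small $b>0$, define $\mu=\mu_0-O(b^2)$ by $\kappa\mu/(\mu+a)=1-2\mu_0b^2$. Let $F(x)=\mu(1+ib)x$ and $x_0=c_1b^{2r-1}$, where $c_1>0$ is a small constant. For either choice of $D$,

$$\langle x_{k+1},x_k\rangle=|x_k|^2-\Lambda_k\langle F(w_{k+1}),x_k\rangle. \tag{21}$$

In the first iteration, $t=\alpha_0\mu$ is less than one because $P_0>0$. Formula (21) gives
$$\frac{\langle x_1,x_0\rangle}{|x_0|^2}=\frac{(1-t)^3+t^3b^2}{(1-t)^2+t^2b^2}.$$
If $\alpha_0\mu_0=1$, then $1-t=O(b^2)$. Otherwise $1-t\ge c$ for small $b$, since $\alpha_0$ belongs to a fixed geometric sequence. In both cases $|x_1|\ge c|x_0|$.

For $k\ge1$, we have $\kappa\mu v_k=1-2\mu_0b^2$ and $\kappa\mu T_k=\kappa\mu^3b^2/(\mu+a)^2\le\mu_0b^2$. By (3), the first trial step is $-(1-\xi)F_k/\mu$, for some $\xi\in\mathbb C$ with $|\xi-2\mu_0b^2|\le\mu_0b^2$. At this trial,
$$F(w)=(-ib+O(b^2))F_k,\qquad \mu P=(\operatorname{Re}\xi-|\xi|^2)|F_k|^2\asymp b^2|x_k|^2 .$$
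The right side of (2) is at most $C|x_k|^2(b|x_0|)^{1/r}=Cc_1^{1/r}b^2|x_k|^2$. So the trial is accepted if $c_1$ is small.

Then $\Lambda_k\asymp1$ and $\langle F(w),x_k\rangle=P+\mu|w|^2=O(b^2|x_k|^2)$. By (21), $|x_{k+1}|\ge(1-Cb^2)|x_k|$. Hence $\|F_k\|\ge c_2b^{2r-1}$ for all $k\le b^{-2}$, with a constant $c_2>0$. It remains to choose $b$ so that $c_2b^{2r-1}=2\varepsilon$. □

Since $\|F_k\|\le Le_k$, Theorems 1–4 (with $p=r$ in Theorem 2) give the result announced in Table 1.

**Corollary 1.** *Fix the parameters of Algorithm 1. There are $L_0,\nu_0>0$ such that, for all $L\ge L_0$ and $0<\nu\le\nu_0$, the following holds as $\varepsilon\to0$. If $\kappa\le1$, then*

$$N_{\mathcal M(L)}(\varepsilon)\asymp\varepsilon^{-2-2/r},\qquad N_{\mathcal E(L,\nu)}(\varepsilon)\asymp\varepsilon^{-2/r},\qquad N_{\mathcal S(L,\nu)}(\varepsilon)\asymp\varepsilon^{-1/r}.$$

*If $\kappa>1$, then $N_{\mathcal S(L,\nu)}(\varepsilon)\asymp\varepsilon^{-2/(2r-1)}$.*

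**Remark 2.** *The algorithm in [2] also stops when $w_{k+1}\in D$ and $\|F(w_{k+1})\|\le\varepsilon$. Corollary 1 remains true with this additional test. Theorems 2 and 3 bound the trial residuals from below. In Theorem 4, the accepted trial points are infeasible when $D$ is the real axis.*

## 4. Conclusions

We have determined the worst-case iteration complexity of HSS, up to constant factors, for every exponent $r$ on three standard problem classes, under the restrictions on $L$ and $\nu$ in Corollary 1. For the values $r=5$ and $\kappa=1$ used in [2], the orders are $\varepsilon^{-12/5}$, $\varepsilon^{-2/5}$ and $\varepsilon^{-1/5}$. For $r=1$ they are $\varepsilon^{-4}$, $\varepsilon^{-2}$ and $\varepsilon^{-1}$.

Increasing $r$ improves every exponent, but no finite $r$ restores a guarantee of linear convergence. The restriction $\kappa\le1$ is not needed for convergence, yet on strongly monotone problems it improves the worst-case error from order $k^{-(r-1/2)}$ to order $k^{-r}$.

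The problems of Section 3 are tuned to the parameters of the algorithm, and we make no claim about typical performance. They do show that removing or truncating the residual factor in (2), as in [6–9], addresses an actual slowdown of the method.
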